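# Strong approximation of warping processes with applications to confidence bands

Claude

*Autonomous unpublished manuscript*

**Abstract.** In curve registration, inference on phase often rests on the average of $m$ warping functions and on a uniform confidence band around it. We prove that, for independent warping processes with arbitrary laws, this average can be coupled with a Gaussian process of the same mean and covariance, with a uniform error of order $(\log m)^3/m$. The constant is universal and the rate is optimal up to the logarithms. The theorem extends to random distribution functions of $d$ variables with continuous mean, with $(\log m)^{d+2}$ in place of $(\log m)^3$. In particular, it gives the Komlós–Major–Tusnády rate, up to logarithms, for the empirical distribution function of any law on $\mathbb R^d$. One further logarithm covers curves driven by independent innovations with geometrically fading memory.

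For independent curves, we deduce that the multiplier bootstrap band, widened by a deterministic margin of order $(\log m)^3/m$, has at least its nominal coverage at every sample size. If the curves are also identically distributed, its half-width exceeds that of an oracle by at most the same order, with high probability. A margin of order $1/m$ is unavoidable. The constants are not computed.

## 1 Introduction

Functional data often vary in timing as well as in amplitude. Registration records the timing of each curve in a warping function, that is, an element of
$$\Gamma=\{\gamma:[0,1]\to[0,1]\mid \gamma(0)=0,\ \gamma(1)=1,\ \gamma\text{ continuous and strictly increasing}\}.$$
A random element of $\Gamma$ is called a warping process.

Le Méhauté, Coeurjolly and Descary [12] study how to simulate such a process with a target pointwise mean $\varphi$ and a pointwise variance governed by a parameter $\theta$. They compare their CDF Algorithm with the BK Algorithm of Bharath and Kurtek [4] and the MZW Algorithm of Ma, Zhou and Wu [13]. They then use simulation for inference. From $m$ yearly warping functions of Canadian temperatures, they fit $(\varphi,\theta)$ and calibrate a uniform band for $\varphi$ by simulating the fitted model. They leave open the theory of their estimators, notably for dependent curves, and they ask for a multivariate extension.

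Behind this application lies a question that involves no model. How accurately can the error of an average of warping functions be simulated when their law is unknown? We ask for a band with two properties:

- **(B1)** its coverage is at least $1-\alpha$ for every law and every $m$;
- **(B2)** its width is almost the one we would choose if we knew the law.

Our objectives are (i) to prove a strong Gaussian approximation that is uniform over all warping processes and nearly optimal, (ii) to derive from it a band satisfying (B1)–(B2), and (iii) to extend the approximation to several variables and to dependent curves.

The first line of earlier work starts with Komlós, Major and Tusnády [11]. When each curve is a single unit step, the average is an empirical distribution function, and they obtain the optimal coupling error $(\log m)/m$. Tusnády [19] obtains $(\log m)^2/m$ for the uniform law on the square. In dimension $d\ge3$, the sup-norm bounds known to us lose a power of $m$; see Massart [14], Rio [16] and Cattaneo and Yu [6]. These constructions split the sample space dyadically. For warping processes, that space is infinite-dimensional.

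The second line treats general classes of functions. The evaluation maps $w\mapsto w(t)$ are totally ordered, so the results of Berthet and Mason [3] and of Chernozhukov, Chetverikov and Kato [7, 8] apply. They too lose a power of $m$. For instance, [7] gives an error of order $m^{-2/3}$, up to logarithms, and for the supremum only. We obtain $m^{-1}$, up to logarithms, for the whole path. As for bands, Romano and Wolf [17] combine finite-sample validity with asymptotic efficiency for a bounded scalar mean. Arlot, Blanchard and Roquain [1] construct nonasymptotic resampling regions for vectors.

Our proof starts from the martingale coupling of Eldan, Mikulincer and Zhai [9], which is the closest earlier work. Their bound, like that of Zhai [20], controls the Euclidean norm of the error and grows like the square root of the dimension. We show that the error is polylogarithmic in each direction, whatever the dimension. The step that makes this possible is an operator-norm bound for the square root of a sum of independent positive matrices. Monotonicity then enters through a dyadic factorization familiar from discrepancy theory [15]. For dependent curves we borrow a conditioning device of Berkes, Liu and Wu [2].

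Section 2 describes the bands and Section 3 states the main results. Section 4 discusses their optimality and their meaning for the model of [12], and Section 5 concludes. All proofs are in Appendices A–F.

## 2 Confidence bands for a mean warping function

### 2.1 Framework

Let $\mathcal F_d$ be the set of distribution functions, restricted to $[0,1]^d$, of probability measures on $(0,1]^d$. Thus $\Gamma\subset\mathcal F_1$. Given random elements $w_1,\dots,w_m$ of $\mathcal F_d$, set
$$\hat\varphi=\frac1m\sum_{i=1}^m w_i,\qquad \varphi=\mathbb E[\hat\varphi],\qquad S=m(\hat\varphi-\varphi).$$
We always assume that $\varphi$ is continuous. This is automatic for warping processes.

We write $\|\cdot\|_\infty$ for the supremum norm and $|\cdot|$ for the Euclidean norm. The $u$-quantile of a real variable $U$ is $\inf\{x:\mathbb P(U\le x)\ge u\}$. All couplings are constructed on an extension of the probability space.

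For $\alpha\in(0,1/2]$, let $q_\alpha$ be the $(1-\alpha)$-quantile of $\|\hat\varphi-\varphi\|_\infty$. It is the smallest deterministic half-width giving coverage $1-\alpha$, and we call it the oracle half-width.

### 2.2 Le Méhauté, Coeurjolly and Descary's band (parametric band)

The procedure of [12] replaces $q_\alpha$ by its value under the fitted CDF model. With many knots, the covariance of that model is close to that of the Dirichlet process,
$$\frac{\varphi(s\wedge t)-\varphi(s)\varphi(t)}{1+\theta}.\tag{1}$$
The large-sample form of the half-width is therefore $k_\alpha/\sqrt{m(1+\theta)}$, where $k_\alpha$ is the $(1-\alpha)$-quantile of the Kolmogorov distribution.

### 2.3 Multiplier band with a deterministic margin (MB Algorithm)

The first two steps below are the usual Gaussian multiplier bootstrap [8]. The constant $\kappa_d$ is provided by Theorem 3.3.

> **MB Algorithm.** The inputs are the curves $w_1,\dots,w_m$ and a level $\alpha\in(0,1/2]$.
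>
> 1. *Simulation of the error.* With independent standard normal variables $\xi_i$, independent of the curves, form $S^*=\sum_i\xi_i(w_i-\hat\varphi)$.
> 2. *Calibration.* Let $\hat q_\alpha$ be the exact $(1-\alpha)$-quantile of $\|S^*\|_\infty/m$ given the curves.
> 3. *Margin.* Return the band $\hat\varphi\pm(\hat q_\alpha+\Delta_m)$, where
> $$\Delta_m=\kappa_d\,\frac{\log^{d+2}(em/\alpha)}{m}.$$

## 3 Properties of the empirical mean and of the band

We begin with the strong approximation.

**Theorem 3.1.** *Let $w_1,\dots,w_m$ be independent random elements of $\mathcal F_d$, with $\varphi$ continuous. There is a centered Gaussian process $G$, with continuous paths and the same covariance as $S$, such that for every $\delta\in(0,1)$,*
$$\mathbb P\left(\|S-G\|_\infty>C_d\log^{d+2}(em/\delta)\right)\le\delta .$$
*The constant $C_d$ depends only on $d$.*

Three comments are in order. First, for warping processes the error on $\hat\varphi$ is of order $(\log m)^3/m$. Second, the curves need not be smooth or identically distributed, and their covariance may be degenerate. Third, the bound applies to the BK, CDF and MZW Algorithms uniformly in all their parameters, which may therefore depend on $m$.

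Taking point masses gives the following statement.

**Corollary 3.2.** *Let $F_m$ be the empirical distribution function of $m$ independent observations from an arbitrary distribution function $F$ on $\mathbb R^d$. There is a centered Gaussian process $\mathbb B$ with covariance $F(x\wedge y)-F(x)F(y)$ such that for every $\delta\in(0,1)$,*
$$\mathbb P\left(\|\sqrt m(F_m-F)-\mathbb B\|_\infty>C_d\,\frac{\log^{d+2}(em/\delta)}{\sqrt m}\right)\le\delta .$$

We now turn to properties (B1) and (B2).

**Theorem 3.3.** *There is a constant $\kappa_d$, depending only on $d$, such that the following holds under the assumptions of Theorem 3.1, for all $m\ge1$ and $\alpha\in(0,1/2]$.*

*(i) The MB band satisfies*
$$\mathbb P\left(\|\hat\varphi-\varphi\|_\infty\le\hat q_\alpha+\Delta_m\right)\ge1-\alpha .$$

*(ii) If the curves are also identically distributed, then*
$$\mathbb P\left(|\hat q_\alpha-q_\alpha|\le\Delta_m\right)\ge1-\alpha/m .$$
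*Moreover, $q_\alpha$ is then within $\Delta_m$ of the $(1-\alpha)$-quantile of $\|G\|_\infty/m$.*

In case (ii), the half-width lies in $[q_\alpha,q_\alpha+2\Delta_m]$ with high probability. The band thus adapts to the whole covariance of the curves, with leading constant one. No lower bound on the variance is required. This matters here, since the variance of a warping process always vanishes at both endpoints.

The next result removes independence. Let $(\varepsilon_k)_{k\in\mathbb Z}$ be independent random elements, and let $w_i$ be a measurable function of $(\varepsilon_k)_{k\le i}$. We assume that, for some $a,b>0$,
$$\sup_{i,t}\ \mathbb E\,\big|w_i(t)-\mathbb E[w_i(t)\mid\varepsilon_{i-\ell},\dots,\varepsilon_i]\big|\le ae^{-b\ell}\qquad\text{for all }\ell\ge1.\tag{2}$$
An example is the autoregression $w_i=\lambda w_{i-1}+(1-\lambda)\varepsilon_i$, where $0\le\lambda<1$ and the $\varepsilon_i$ are warping processes.

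**Theorem 3.4.** *Let $w_1,\dots,w_m$ be random elements of $\mathcal F_d$ satisfying (2), with $\varphi$ continuous. For each $\delta\in(0,1)$ there is a centered Gaussian process $G$, with continuous paths and the same covariance as $S$, such that*
$$\mathbb P\left(\|S-G\|_\infty>C_{d,a,b}\log^{d+3}(em/\delta)\right)\le\delta .$$

All these results rest on a coupling for vectors in which the dimension does not appear.

**Theorem 3.5.** *Let $X_1,\dots,X_m$ be independent centered random vectors in $\mathbb R^p$ with $|X_i|\le1$. There is a centered Gaussian vector $Z$, with the same covariance as $\sum_iX_i$, such that for every unit vector $v$ and every $\delta\in(0,1)$,*
$$\mathbb P\left(\Big|\Big\langle v,\sum_{i}X_i-Z\Big\rangle\Big|>C\log^2(em/\delta)\right)\le\delta .$$
*The constant $C$ is absolute.*

The proof is given in Appendices A–B. As in [9], we write the sum as $\int A_t^{1/2}\,\mathrm dW_t$, where $A_t$ is a sum of independent orthogonal projections. We then take $Z=\int(\mathbb EA_t)^{1/2}\,\mathrm dW_t$. A binomial count fluctuates by the square root of its mean, so its square root fluctuates by a constant. Lemma A.2 shows that the same is true of $A_t^{1/2}$ in operator norm, up to a logarithm. Since the projections vanish after a logarithmic time, the error stays small in each direction.

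## 4 Optimality and application to the temperature model

### 4.1 Optimality

The next result shows that only the logarithms can be improved.

**Proposition 4.1.** *(i) There is a law on $\Gamma$ such that, for independent curves with this law and any couplings of $S$ with a centered Gaussian process $G$ of the same covariance,*
$$\liminf_{m\to\infty}\mathbb P(\|S-G\|_\infty\ge1/8)\ge1/2 .$$

*(ii) Let $\alpha\in(0,1/2]$. Consider a band, computed from the data alone, that covers the mean with probability at least $1-\alpha$ for every i.i.d. $m$-sample in $\Gamma$. If the law is a point mass, so that $q_\alpha=0$, this band has sup-norm diameter at least $1-\alpha^{1/m}\ge1/(2m)$.*

### 4.2 Comparison with the parametric band

Suppose that the curves are i.i.d. with covariance (1). Then $G$ is a scaled and time-changed Brownian bridge. By Theorem 3.3(ii), with probability at least $1-\alpha/m$, the MB half-width is within $3\Delta_m$ of $k_\alpha/\sqrt{m(1+\theta)}$. For fixed $\theta$, nothing is lost at first order by ignoring the model.

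Conversely, matching the pointwise mean and variance does not validate the parametric band. In [12], $\theta$ is fitted from the variance on $[1/5,4/5]$.

**Proposition 4.2.** *For every $\theta\ge25$ there is a warping process with mean $t$ whose variance is at most $t(1-t)/(1+\theta)$, with equality on $[1/5,4/5]$, and which has the following property. For independent copies and every $c>0$,*
$$\limsup_{m\to\infty}\ \mathbb P\left(\|\hat\varphi-\varphi\|_\infty\le\frac{c}{\sqrt{m(1+\theta)}}\right)\le\big(2\Phi(5c/2)-1\big)^{\sqrt\theta/5},$$
*where $\Phi$ is the standard normal distribution function.*

For any fixed $c$, this bound tends to $0$ as $\theta\to\infty$. It is a worst-case statement and does not contradict the empirical findings of [12].

### 4.3 General comments

Two features of climate data are covered by Theorem 3.3(i). First, the years may have different laws, for example because of a trend. The band then covers the average of their means.

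Second, $R$ regions can be treated jointly, with arbitrary dependence between regions within a year. It suffices to concatenate their warping functions $w^{(1)},\dots,w^{(R)}$ into one element of $\Gamma$,
$$t\mapsto\frac{r-1+w^{(r)}(Rt-r+1)}{R},\qquad t\in\Big[\frac{r-1}R,\frac rR\Big],\quad r=1,\dots,R.$$
This gives simultaneous bands with margin $R\Delta_m$.

We have not computed $\kappa_d$, and the value implied by our proof is large. The margin is therefore not numerically useful for $m=30$. Its role is to identify the order of the worst error that the bootstrap can make.

## 5 Conclusion and perspectives

Monotonicity alone makes the average of independent warping functions Gaussian up to an error of order $1/m$, apart from logarithms. For identically distributed curves, the multiplier bootstrap recovers the oracle half-width with the same accuracy, without any model for the warping process.

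Three questions remain open. The first is the exact power of the logarithm in Theorem 3.1. For $\mathcal F_1$ it is at most three, and at least one by [11]. The second is to find a margin small enough for short series. The third is a data-driven band of the same accuracy under (2), since Theorem 3.4 provides only the coupling.

## Appendix A. Auxiliary lemmas for the proof of Theorem 3.5

We write $\|\cdot\|$ for the operator norm and $\preceq$ for the order on symmetric matrices. The letter $C$ denotes constants that may change from line to line. They are absolute in Appendices A–B, depend on $d$ in Appendices C–D, and depend on $d,a,b$ in Appendix E. We use the following standard facts.

**(F1)** *Matrix Bernstein inequality* [18, Theorem 1.4]. Let $D_i$ be independent centered symmetric $p\times p$ matrices with $\|D_i\|\le R$ and $\|\sum_i\mathbb ED_i^2\|\le s$. Then
$$\mathbb P\Big(\Big\|\sum_iD_i\Big\|\ge x\Big)\le2p\exp\Big(-\frac{x^2}{2s+2Rx/3}\Big).$$

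**(F2)** *Exponential inequality* [10]. A continuous $L^2$-bounded martingale $N$ with $N_0=0$ satisfies $\mathbb P(|N_\infty|>x,\ \langle N\rangle_\infty\le s)\le2e^{-x^2/(2s)}$.

**(F3)** *Gaussian inequalities* [5], for centered separable processes.

- Larger increment variances give a larger expected supremum (Sudakov–Fernique).
- If all variances are at most $s$, the supremum exceeds its expectation by $\sqrt{2sx}$ with probability at most $e^{-x}$.
- A larger covariance, for $\preceq$, gives smaller probabilities to symmetric convex sets (Anderson).
- The quantile function $Q$ of a $\sigma$-Lipschitz function of a standard Gaussian vector satisfies $Q(u')-Q(u)\le\sigma(\Phi^{-1}(u')-\Phi^{-1}(u))$ for $u<u'$ (isoperimetry).

**(F4)** *Transfer* [10]. If $(U',V')$ takes values in a product of Polish spaces and $U$ has the law of $U'$, there is a function $V$ of $U$ and of an independent uniform variable such that $(U,V)$ has the law of $(U',V')$.

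**Lemma A.1.** *Let $m,\rho\ge1$ and $0\preceq A,B\preceq mI$. Assume that*
$$\big|\,|A^{1/2}x|-|B^{1/2}x|\,\big|\le\rho|x|\qquad\text{for all }x.\tag{3}$$
*Then $\|A^{1/2}-B^{1/2}\|\le\rho\,(5+2\sqrt{\log m})$.*

*Proof.* Consider the seminorm $\nu(x)=|A^{1/2}x|+|B^{1/2}x|$. By (3), $|\langle x,(A-B)x\rangle|\le\rho|x|\nu(x)$. For unit vectors $x,y$, polarization gives $|\langle x,(A-B)y\rangle|\le\rho(\nu(x)+\nu(y))$. Using homogeneity and (3) again, we obtain for all $x,y$
$$|\langle x,(A-B)y\rangle|\le2\rho\left(|A^{1/2}x|\,|y|+|x|\,|B^{1/2}y|+\rho|x|\,|y|\right).\tag{4}$$

We now use the two identities
$$A^{1/2}-B^{1/2}=\frac1\pi\int_0^\infty\lambda^{-1/2}\left[A(A+\lambda)^{-1}-B(B+\lambda)^{-1}\right]\mathrm d\lambda,$$
$$A(A+\lambda)^{-1}-B(B+\lambda)^{-1}=\lambda(A+\lambda)^{-1}(A-B)(B+\lambda)^{-1}.$$
The bracket has norm at most $1$, so the range $\lambda\le\rho^2$ contributes at most $2\rho$ to the integral.

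For unit vectors $u,v$, set $x_\lambda=(A+\lambda)^{-1}u$ and $y_\lambda=(B+\lambda)^{-1}v$. Both have norm at most $1/\lambda$. Hence (4) gives
$$\pi\,|\langle u,(A^{1/2}-B^{1/2})v\rangle|\le2\rho+2\rho\int_1^\infty\frac{|A^{1/2}x_\lambda|+|B^{1/2}y_\lambda|}{\sqrt\lambda}\,\mathrm d\lambda+2\rho^2\int_{\rho^2}^\infty\lambda^{-3/2}\,\mathrm d\lambda .$$
The last term equals $4\rho$.

Diagonalizing $A$ shows that $\int_0^\infty|A^{1/2}x_\lambda|^2\,\mathrm d\lambda\le1$. We apply the Cauchy–Schwarz inequality on $[1,m]$ and the bound $|A^{1/2}x_\lambda|\le\sqrt m/\lambda$ on $[m,\infty)$. This yields
$$\int_1^\infty\lambda^{-1/2}|A^{1/2}x_\lambda|\,\mathrm d\lambda\le\sqrt{\log m}+2 .$$
The same holds for $B$ and $y_\lambda$. The total is at most $\rho(14+4\sqrt{\log m})$, and dividing by $\pi$ ends the proof. ∎

**Lemma A.2.** *Let $Y_1,\dots,Y_m$ be independent $p\times p$ matrices with $0\preceq Y_i\preceq I$. Set $A=\sum_iY_i$ and $B=\mathbb EA$. For every $\eta\in(0,1)$,*
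$$\mathbb P\left(\|A^{1/2}-B^{1/2}\|>C\log(emp/\eta)\right)\le\eta .$$

*Proof.* Let $u=\log(2emp/\eta)\ge1$. For $\lambda\ge u$, set $\tilde Y_i=(B+\lambda)^{-1/2}Y_i(B+\lambda)^{-1/2}$ and $D_i=\tilde Y_i-\mathbb E\tilde Y_i$. Since $0\preceq\tilde Y_i\preceq I/\lambda$, we have $\|D_i\|\le1/\lambda$ and
$$\sum_i\mathbb ED_i^2\preceq\frac1\lambda\sum_i\mathbb E\tilde Y_i\preceq\frac I\lambda .$$
Apply (F1) with $x=2\sqrt{u/\lambda}\le2$. Outside an event of probability $2pe^{-u}\le\eta/m$,
$$|\langle v,(A-B)v\rangle|\le2\sqrt{u/\lambda}\,\big(\langle v,Bv\rangle+\lambda\big)\qquad\text{for all unit }v.\tag{5}$$
Take $\lambda=u,4u,16u,\dots$, stopping at the first value that is at least $m$. There are at most $m$ values, so (5) holds for all of them with probability at least $1-\eta$.

On this event, fix a unit vector $v$ and set $r=|A^{1/2}v|$ and $s=|B^{1/2}v|$. The smallest selected value $\lambda\ge s^2$ is at most $\max(u,4s^2)$. Thus
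$$|r^2-s^2|\le4\sqrt{u\lambda}\le\max(4u,\,8s\sqrt u).$$
In both cases $|r-s|\le8\sqrt u$. Hence (3) holds with $\rho=8\sqrt u$. Since $\log m\le u$, Lemma A.1 gives the result. ∎

The next lemma is a finitely supported version of the embedding used in [9].

**Lemma A.3.** *Let $X$ be centered and finitely supported, with $|X|\le1$. There are a Brownian motion $W$, a stopping time $\tau$ and a progressively measurable process $(P_t)$ of orthogonal projections, vanishing for $t\ge\tau$, such that $\int_0^\infty P_t\,\mathrm dW_t$ has the law of $X$ and $\mathbb P(\tau>t)\le2e^{-t/2}$.*

*Proof.* The centered laws on the support of $X$ form a polytope whose vertices have affinely independent supports. The law of $X$ is a mixture of these vertices. Drawing one of them at time $0$, we may assume that the support of $X$ is the vertex set of a simplex.

Start from $M_0=0$ and let $\mathrm dM_t=P_t\,\mathrm dW_t$, where $P_t$ projects onto the direction space of the smallest face containing $M_t$. In other words, $M$ moves as a Brownian motion in a face until it hits the relative boundary, and then continues in a smaller face. After finitely many stages it reaches a vertex, at a time $\tau$, and stops.

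The martingale $M$ is bounded, so $\mathbb EM_\tau=0$. A law on affinely independent points is determined by its mean. Thus $M_\tau$ has the law of $X$.

Before $\tau$ we have $\operatorname{tr}P_t\ge1$, and always $1\le2-|M_t|^2\le2$. By Itô's formula, $e^{t/2}(2-|M_t|^2)$ stopped at $\tau$ is a supermartingale. Hence $\mathbb Ee^{\tau/2}\le2$, and Markov's inequality concludes. ∎

## Appendix B. Proof of Theorem 3.5

Set $L=\log(em/\delta)$. Dividing $\delta$ by a constant only changes $C$. The construction below depends neither on $v$ nor on $\delta$.

*Step 1: reduction to $p\le m$.* The covariance $\Sigma$ of $\sum_iX_i$ has trace at most $m$. Its spectral projection $\Pi$ on the eigenvalues larger than $1$ therefore has rank at most $m$.

The variable $\langle v,(I-\Pi)\sum_iX_i\rangle$ has variance at most $1$ and independent centered summands bounded by $1$. By (F1) in dimension one, its modulus is at most $CL$ outside an event of probability $\delta$. The same bound holds for a Gaussian vector with covariance $(I-\Pi)\Sigma$. Since $\Sigma=\Pi\Sigma\Pi+(I-\Pi)\Sigma$, it suffices to couple $\sum_i\Pi X_i$ and to add such a vector independently.

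*Step 2: reduction to finite supports.* Partition the unit ball into finitely many Borel sets of diameter at most $1/m$. Let $X_i'$ be the conditional expectation of $X_i$ given the set containing it. Then $X_i'$ is centered, $|X_i'|\le1$, and $|\sum_i(X_i-X_i')|\le1$.

The vectors $\sum_iX_i'$ and $\sum_i(X_i-X_i')$ are uncorrelated, and the covariance of the latter is at most $I$. It again suffices to couple the former and to add an independent Gaussian vector.

*Step 3: the coupling.* By (F4), we may work with any vector having the law of $\sum_iX_i$. Apply Lemma A.3 independently to each $X_i$, and set
$$M_t=\sum_i\int_0^tP_s^i\,\mathrm dW_s^i,\qquad A_t=\sum_iP_t^i,\qquad B_t=\mathbb EA_t .$$
Then $M_\infty$ has the required law, and $M$ has quadratic covariation $\int_0^tA_s\,\mathrm ds$.

With a further independent Brownian motion $W'$, define
$$\mathrm dW_t=(A_t^{1/2})^{+}\,\mathrm dM_t+\Pi_{\ker A_t}\,\mathrm dW_t',$$
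where $+$ denotes the pseudo-inverse and $\Pi_{\ker A_t}$ is the projection onto the kernel. By Lévy's theorem, $W$ is a Brownian motion, and $\mathrm dM_t=A_t^{1/2}\,\mathrm dW_t$. Since $B_t$ is deterministic,
$$Z=\int_0^\infty B_t^{1/2}\,\mathrm dW_t$$
is Gaussian, with covariance $\int_0^\infty B_t\,\mathrm dt=\operatorname{Cov}(M_\infty)$.

*Step 4: the error.* The variable $\langle v,M_\infty-Z\rangle$ is the limit of a continuous $L^2$-bounded martingale whose quadratic variation is at most
$$V=\int_0^\infty\|A_t^{1/2}-B_t^{1/2}\|^2\,\mathrm dt .$$
The integrand is at most $\max(\|A_t\|,\|B_t\|)\le m$. By Lemma A.3, both $\mathbb E\|A_t\|$ and $\|B_t\|$ are at most $2me^{-t/2}$.

Set $T=2\log(64m/\delta)$ and $\eta=\delta/(8mT)$. For each fixed $t$, the matrices $P_t^i$ are independent. Since $p\le m$, Lemma A.2 bounds the integrand by $CL^2$ outside an event $E_t$ of probability at most $\eta$. Hence $V\le CTL^2+V'$, where
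$$V'=m\int_0^T\mathbf 1_{E_t}\,\mathrm dt+\int_T^\infty(\|A_t\|+\|B_t\|)\,\mathrm dt .$$
We have $\mathbb EV'\le mT\eta+8me^{-T/2}=\delta/4$. By Markov's inequality, $V\le CL^3$ with probability at least $1-\delta/4$. Applying (F2) with $s=CL^3$ and $x=\sqrt{2s\log(8/\delta)}$, which is of order $L^2$, ends the proof. ∎

## Appendix C. Proofs of Theorem 3.1 and Corollary 3.2

We keep $L=\log(em/\delta)$. Sections C.1 and C.2 do not use independence.

### C.1 Reduction to a grid

For $F\in\mathcal F_d$ with marginals $F^{(1)},\dots,F^{(d)}$, we have
$$|F(t)-F(s)|^2\le|F(t)-F(s)|\le\sum_j|F^{(j)}(t_j)-F^{(j)}(s_j)|.\tag{6}$$

Let $N=2^K$ be the smallest power of two with $N\ge m^2$. By continuity, we can choose $0=t_{j,0}<\dots<t_{j,N}=1$ with $\varphi^{(j)}(t_{j,k})=k/N$. These points define a product grid $\mathcal T$, with $(N+1)^d$ nodes and $N^d$ closed cells. Let $\omega(f)$ be the largest oscillation of a function $f$ on a cell.

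**Lemma C.1.** *Let $Y$ be a centered separable Gaussian process with*
$$\operatorname{Var}(Y(t)-Y(s))\le\sum_j|H_j(t_j)-H_j(s_j)|.$$
*Assume that each $H_j$ is nondecreasing and increases by at most $h$ on each interval $[t_{j,k-1},t_{j,k}]$. Then $\mathbb P(\omega(Y)>C\sqrt{hL})\le\delta$.*

*Proof.* Take a cell with lower corner $t^-$. Compare $\pm(Y(t)-Y(t^-))$ with $\sum_j\beta_j(H_j(t_j)-H_j(t_j^-))$, where the $\beta_j$ are independent Brownian motions. By (F3), each of the two suprema over the cell has expectation at most $d\sqrt h$. It therefore exceeds $d\sqrt h+\sqrt{2dhx}$ with probability at most $e^{-x}$. Take $x=\log(2N^d/\delta)$ and sum over signs and cells. ∎

Let $G$ be a centered Gaussian process with the covariance of $S$. By the Cauchy–Schwarz inequality and (6),
$$\operatorname{Var}(G(t)-G(s))\le m^2\sum_j|\varphi^{(j)}(t_j)-\varphi^{(j)}(s_j)|.$$
Kolmogorov's criterion, in the coordinates $\varphi^{(j)}(t_j)$, provides a continuous version. Lemma C.1 with $h=1$ gives
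$$\mathbb P(\omega(G)>C\sqrt L)\le\delta.\tag{7}$$

For any coupling, put $D=\max_{\mathcal T}|S-G|$. On a cell with extreme corners $t^-\le t^+$, the function $m\varphi$ increases by at most $md/N\le d$. The function $m\hat\varphi$ increases by at most $|S(t^+)-S(t^-)|+d$. Both are nondecreasing, so the oscillation of $S$ on the cell is at most $|S(t^+)-S(t^-)|+2d$. It follows that $\omega(S)\le2D+\omega(G)+2d$, and hence
$$\|S-G\|_\infty\le D+\omega(S)+\omega(G)\le3D+2\omega(G)+2d.\tag{8}$$

### C.2 Dyadic factorization

In coordinate $j$, call dyadic the intervals $(t_{j,(k-1)2^r},t_{j,k2^r}]$, for $0\le r\le K$ and $1\le k\le2^{K-r}$. Let $\mathcal D$ be the set of products of $d$ dyadic intervals. It has $p\le(2N)^d$ elements. Set $\Lambda=(K+1)^{d/2}$, so that $\Lambda^2\le CL^d$.

For $F\in\mathcal F_d$, let $x(F)\in\mathbb R^p$ list the masses that $F$ gives to the boxes of $\mathcal D$. These boxes form $\Lambda^2$ partitions of $(0,1]^d$, and each mass is at most $1$. Thus $|x(F)|\le\Lambda$.

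By binary expansion, each box $(0,t]$ with $t\in\mathcal T$ is a disjoint union of at most $\Lambda^2$ boxes of $\mathcal D$. There are therefore vectors $v_t$, which do not depend on $F$, such that
$$F(t)=\langle v_t,x(F)\rangle,\qquad|v_t|\le\Lambda,\qquad t\in\mathcal T.\tag{9}$$
Setting $X_i=(x(w_i)-\mathbb Ex(w_i))/(2\Lambda)$, we have $|X_i|\le1$ and
$$S(t)=2\Lambda\Big\langle v_t,\sum_iX_i\Big\rangle,\qquad t\in\mathcal T.\tag{10}$$

### C.3 Conclusion

Assume that the curves are independent, and let $Z$ be given by Theorem 3.5. By (10), the vector $(2\Lambda\langle v_t,Z\rangle)_{t\in\mathcal T}$ has the law of $G$ restricted to $\mathcal T$. By (F4), it extends to a continuous process $G$ with the required law.

A union bound over $\mathcal T$ shows that, with probability at least $1-\delta/2$,
$$D\le C\Lambda^2\log^2(2em|\mathcal T|/\delta)\le CL^{d+2}.$$
Together with (8), and with (7) at level $\delta/2$, this proves Theorem 3.1. ∎

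For Corollary 3.2, use a copula of $F$ and (F4) to write each observation as the coordinatewise quantile transform of a vector $U_i$. The $U_i$ are i.i.d. with uniform marginals. The functions $w_i(t)=\mathbf 1\{U_i\le t\}$ have a continuous mean, and
$$F_m(y)=\hat\varphi\big(F^{(1)}(y_1),\dots,F^{(d)}(y_d)\big).$$
It remains to evaluate $G/\sqrt m$ at the same points. ∎

## Appendix D. Proof of Theorem 3.3

Take $\delta=\alpha/(10m)$, so that $L\le C\log(em/\alpha)$. Let $r=CL^{d+2}$, with $C$ large enough. We repeatedly use the following fact about the quantile functions $Q_U,Q_V$ of two real variables:
$$\mathbb P(|U-V|>r)\le\delta\quad\Longrightarrow\quad Q_V(u-\delta)-r\le Q_U(u)\le Q_V(u+\delta)+r.\tag{11}$$

*Step 1: Gaussian quantiles.* Let $Q$ be the quantile function of $M=\max_{\mathcal T}|G|$. By Theorem 3.1 and (7),
$$\mathbb P\big(|\,\|S\|_\infty-M|>r\big)\le\delta,\qquad\mathbb P\big(|\,\|G\|_\infty-M|>r\big)\le\delta.\tag{12}$$

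All variances of $G$ are at most $m$, so $M$ is a $\sqrt m$-Lipschitz function of a standard Gaussian vector. The derivative of $\Phi^{-1}$ is at most $C/\alpha$ on $[1/4,1-\alpha/2]$. Hence (F3) gives
$$Q(1-\alpha+2\delta)-Q(1-\alpha-2\delta)\le C\sqrt m\,\delta/\alpha\le r.\tag{13}$$

*Step 2: a good event for the data.* Set
$$y_i=\frac{x(w_i)-x(\varphi)}{2\Lambda},\qquad A=\sum_iy_iy_i^{\top},\qquad B=\mathbb EA .$$
Note that $|y_i|\le1$. There is an event $E$, of probability at least $1-\delta$, on which
$$\|A^{1/2}-B^{1/2}\|\le CL,\qquad\max_{\mathcal T}|\hat\varphi-\varphi|\le C\sqrt{L/m},$$
$$\max_{j,k}\ m\big(\hat\varphi^{(j)}(t_{j,k})-\hat\varphi^{(j)}(t_{j,k-1})\big)\le CL .$$
The first bound is Lemma A.2. The second follows from Hoeffding's inequality and a union bound. In the third, each quantity is a sum of independent $[0,1]$-valued variables with total mean $m/N\le1$. Its exponential moment is at most $e^{e-1}$, so a union bound again suffices.

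*Step 3: bootstrap quantiles.* Fix data in $E$. By (6),
$$\operatorname{Var}(S^*(t)-S^*(s))\le\sum_i(w_i(t)-w_i(s))^2\le m\sum_j|\hat\varphi^{(j)}(t_j)-\hat\varphi^{(j)}(s_j)|.$$
Thus Lemma C.1 applies to $S^*$ with $h=CL$. Next, let
$$S^\circ=\sum_i\xi_i(w_i-\varphi)=S^*+\Big(\sum_i\xi_i\Big)(\hat\varphi-\varphi).$$
With conditional probability at least $1-\delta$, we have $\omega(S^*)\le CL$ and $|\sum_i\xi_i|\le C\sqrt{mL}$. In that case $\|S^*\|_\infty$ and $\max_{\mathcal T}|S^\circ|$ differ by at most $r$.

Let $\zeta$ be a standard Gaussian vector. By (9), $\max_{\mathcal T}|S^\circ|$ has the conditional law of $2\Lambda\max_{\mathcal T}|\langle v_t,A^{1/2}\zeta\rangle|$. With conditional probability at least $1-\delta$, the latter is within $C\Lambda^2L^{3/2}\le r$ of
$$M^\circ=2\Lambda\max_{\mathcal T}|\langle v_t,B^{1/2}\zeta\rangle| .$$
Let $Q^\circ$ be the quantile function of $M^\circ$. Two applications of (11) give, on $E$,
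$$Q^\circ(1-\alpha-2\delta)-2r\le m\hat q_\alpha\le Q^\circ(1-\alpha+2\delta)+2r.\tag{14}$$

*Step 4: conclusion.* We have $B\succeq\operatorname{Cov}(\sum_iX_i)$, so $Q^\circ\ge Q$ by Anderson's inequality. By (13) and (14), on $E$,
$$m\hat q_\alpha+4r\ge Q(1-\alpha+2\delta)+r .$$
By (12), the right-hand side is at least $\|S\|_\infty$ with probability at least $1-\alpha+\delta$. Since $\mathbb P(E)\ge1-\delta$, statement (i) holds as soon as $m\Delta_m\ge5r$. We choose $\kappa_d$ to ensure this.

For identically distributed curves, $y_i=X_i$, and so $Q^\circ=Q$. By (13) and (14), $m\hat q_\alpha$ is within $3r$ of $Q(1-\alpha)$ on $E$. By (11)–(13), the $(1-\alpha)$-quantiles of $\|S\|_\infty$ and of $\|G\|_\infty$ are both within $2r$ of $Q(1-\alpha)$. This proves (ii). ∎

## Appendix E. Proof of Theorem 3.4

By (7), (8) and (F4), it suffices to construct the coupling on $\mathcal T$. We use the vectors $X_i$ of (10).

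*Step 1: finite memory.* For finite $\sigma$-fields $\mathcal A_k\subset\sigma(\varepsilon_k)$, set
$$X_i'=\mathbb E[X_i\mid\mathcal A_{i-\ell},\dots,\mathcal A_i].$$
These vectors are centered, with norm at most $1$. Define $S'$ from them as in (10).

By refining the $\mathcal A_k$, we can bring each $X_i'$ arbitrarily close in $L^2$ to $\mathbb E[X_i\mid\varepsilon_{i-\ell},\dots,\varepsilon_i]$. The differences in (2) are bounded by $1$, so we can ensure that
$$\mathbb E(S(t)-S'(t))^2\le2m^2ae^{-b\ell},\qquad t\in\mathcal T .$$
Choose $1\le\ell\le CL$ such that this is at most $\delta/(8|\mathcal T|)$. By Chebyshev's inequality, $\max_{\mathcal T}|S-S'|\le1$ with probability at least $1-\delta/8$.

The same bound holds for a Gaussian pair with the joint covariance of $(S,S')$. By (F4), it thus suffices to couple $\sum_iX_i'$.

*Step 2: conditioning on alternate blocks.* Let $\mathcal B_k$ be generated by the $\mathcal A_i$ with $(k-1)\ell<i\le k\ell$. Let $Y_k$ be the sum of the $X_i'$ over these indices, divided by $\ell$. Terms outside $\{1,\dots,m\}$ are omitted, so only finitely many blocks matter. Then $|Y_k|\le1$, and $Y_k$ depends only on $\mathcal B_{k-1}$ and $\mathcal B_k$.

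Let $\mathcal G$ be the finite $\sigma$-field generated by the relevant even blocks. Define
$$U_k=Y_k+Y_{k+1}-\mathbb E[Y_k+Y_{k+1}\mid\mathcal G]\quad(k\text{ odd}),\qquad V_k=\mathbb E[Y_k+Y_{k+1}\mid\mathcal B_k]\quad(k\text{ even}).$$
Write $U=\sum_kU_k$ and $V=\sum_kV_k$. Then $V=\mathbb E[\sum_kY_k\mid\mathcal G]$ and $\sum_iX_i'=\ell(U+V)$. In particular, $U$ and $V$ are uncorrelated.

The $V_k$ are independent and centered. The $U_k$ are independent and centered given $\mathcal G$. All have norm at most $4$.

The matrix $\operatorname{Cov}(U_k\mid\mathcal G)$ depends only on $\mathcal B_{k-1}$ and $\mathcal B_{k+1}$. For $j\in\{1,3\}$, let $A_j$ be the sum of these matrices over $k\equiv j\pmod4$, and let $B_j=\mathbb EA_j$. Each $A_j$ is a sum of independent positive semidefinite matrices of bounded norm. By Lemma A.2, with probability at least $1-\delta/8$,
$$\|A_j^{1/2}-B_j^{1/2}\|\le CL,\qquad j\in\{1,3\}.\tag{15}$$

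*Step 3: the coupling.* Theorem 3.5 couples $V$ with a Gaussian vector $Z_V$. By (F4), we take $Z_V$ to be a function of $V$ and of an auxiliary uniform variable.

On each atom of $\mathcal G$, Theorem 3.5 couples $U$ with a Gaussian vector of covariance $A_1+A_3$. Using (F4) and a second uniform variable, we write this vector as $A_1^{1/2}\zeta_1+A_3^{1/2}\zeta_3$, where $(\zeta_1,\zeta_3)$ is standard Gaussian on every atom. This pair is then independent of $(\mathcal G,Z_V)$. Consequently,
$$Z=\ell\left(Z_V+B_1^{1/2}\zeta_1+B_3^{1/2}\zeta_3\right)$$
is Gaussian, with the covariance of $\sum_iX_i'$.

The vector $\ell^{-1}(\sum_iX_i'-Z)$ is the sum of the two coupling errors and of $\sum_j(A_j^{1/2}-B_j^{1/2})\zeta_j$. Given $\mathcal G$, the last term is Gaussian. Under (15), its standard deviation is at most $CL$ in each unit direction. A union bound over $\mathcal T$ now gives, with probability at least $1-\delta/4$,
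$$\max_{t\in\mathcal T}\big|S'(t)-2\Lambda\langle v_t,Z\rangle\big|\le C\Lambda^2\ell L^2\le CL^{d+3}.$$
Combining this with Step 1, with (8), and with (7) at level $\delta/2$ ends the proof. ∎

## Appendix F. Proofs of Propositions 4.1 and 4.2

### F.1 Proof of Proposition 4.1

(i) Choose with equal probabilities between two warping functions whose values at $1/2$ are $1/4$ and $3/4$. Then $S(1/2)$ lies in a lattice of spacing $1/2$, while $G(1/2)$ is normal with variance $m/16$. The distance from $G(1/2)$ to this lattice converges in law to the uniform distribution on $[0,1/4]$, which gives the claim.

(ii) Fix $\varphi\in\Gamma$, and consider the band computed from the data $(\varphi,\dots,\varphi)$. Let $\psi\in\Gamma$ and $0\le s<1-\alpha^{1/m}$. Under the law with masses $1-s$ at $\varphi$ and $s$ at $\psi$, these data have probability at least $(1-s)^m>\alpha$. The band must therefore contain $(1-s)\varphi+s\psi$. Since $\sup_{\psi\in\Gamma}\|\psi-\varphi\|_\infty=1$, its diameter is at least
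$$1-\alpha^{1/m}\ge1-2^{-1/m}\ge1/(2m).\qquad∎$$

### F.2 Proof of Proposition 4.2

Set $\sigma(t)=\sqrt{t(1-t)/(1+\theta)}$ on $[1/5,4/5]$, and extend $\sigma$ linearly so that it vanishes at $0$ and $1$. By concavity, $\sigma(t)^2\le t(1-t)/(1+\theta)$ everywhere. Moreover,
$$\sigma\le\frac1{2\sqrt{1+\theta}},\qquad|\sigma'|\le\frac2{\sqrt{1+\theta}} .$$

Let $J=\lfloor\sqrt\theta/5\rfloor\ge1$ and $s_k=1/5+3k/(5J)$ for $0\le k\le J$. Take independent symmetric signs $e_0,\dots,e_J$. On $[s_k,s_{k+1}]$, set
$$U(t)=e_k\cos\beta(t)+e_{k+1}\sin\beta(t),$$
where $\beta$ increases linearly from $0$ to $\pi/2$. Extend $U$ by constants outside $[1/5,4/5]$. Then $U$ is continuous and centered with variance $1$, and it satisfies $|U|\le\sqrt2$ and $|U'|\le4J$.

Almost everywhere, we therefore have
$$|(\sigma U)'|\le\frac{3+2J}{\sqrt{1+\theta}}\le\frac{5J}{\sqrt{1+\theta}}<1 .$$
Hence $w(t)=t+\sigma(t)U(t)$ is a warping process with mean $t$ and variance $\sigma(t)^2$.

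Finally, $\sigma(s_k)\ge2/(5\sqrt{1+\theta})$. Coverage thus requires that, for each $k$, the sum of the $m$ copies of $e_k$ have modulus at most $5c\sqrt m/2$. These $J+1\ge\sqrt\theta/5$ events are independent. By the central limit theorem, the probability of each tends to $2\Phi(5c/2)-1$. ∎

## References

[1] Arlot, S., Blanchard, G. and Roquain, E. (2010). Some nonasymptotic results on resampling in high dimension, I: Confidence regions. *Ann. Statist.* 38.

[2] Berkes, I., Liu, W. and Wu, W. B. (2014). Komlós–Major–Tusnády approximation under dependence. *Ann. Probab.* 42.

[3] Berthet, P. and Mason, D. M. (2006). Revisiting two strong approximation results of Dudley and Philipp. *IMS Lecture Notes Monogr. Ser.* 51.

[4] Bharath, K. and Kurtek, S. (2020). Distribution on warp maps for alignment of open and closed curves. *J. Amer. Statist. Assoc.* 115.

[5] Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society.

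[6] Cattaneo, M. D. and Yu, R. R. (2025). Strong approximations for empirical processes indexed by Lipschitz functions. *Ann. Statist.* 53.

[7] Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* 42.

[8] Chernozhukov, V., Chetverikov, D. and Kato, K. (2016). Empirical and multiplier bootstraps for suprema of empirical processes of increasing complexity, and related Gaussian couplings. *Stochastic Process. Appl.* 126.

[9] Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.* 48.

[10] Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd ed. Springer.

[11] Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* 32.

[12] Le Méhauté, N., Coeurjolly, J.-F. and Descary, M.-H. (2026). Simulation of warping processes with applications to temperature data. arXiv:2601.02154.

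[13] Ma, Y., Zhou, X. and Wu, W. (2022). A stochastic process model for time warping functions. arXiv:2201.09970.

[14] Massart, P. (1989). Strong approximation for multivariate empirical and related processes, via KMT constructions. *Ann. Probab.* 17.

[15] Matoušek, J., Nikolov, A. and Talwar, K. (2020). Factorization norms and hereditary discrepancy. *Int. Math. Res. Not.* 2020.

[16] Rio, E. (1994). Local invariance principles and their application to density estimation. *Probab. Theory Related Fields* 98.

[17] Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.* 28.

[18] Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

[19] Tusnády, G. (1977). A remark on the approximation of the sample DF in the multidimensional case. *Period. Math. Hungar.* 8.

[20] Zhai, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields* 170.
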